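\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\prox}{\operatorname{prox}}

\title{Limits of Offline Preconditioning in Fast Dual Ascent for MPC:\\
A Sharp Bound for Residual-Driven Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
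Fast dual ascent for embedded model predictive control owes much of its
speed to a metric that is computed offline. One could go further and
precompute different dense matrices for every iteration. Classical lower
bounds do not limit what this can achieve, since they either hide the
problem matrix or exclude preconditioning. In this paper, we determine the
limit for residual-driven methods, which alternate coordinatewise proximal
steps with arbitrary linear maps of past residuals. We fix one plant, an
integrator with a half-sample delay and unit bounds, and vary only the
reference. We measure the primal error after $k$ steps relative to the
initial dual distance in Giselsson's metric. For hard bounds, the best
worst-case ratio tends to exactly $1/(2k)$ as the horizon $N$ grows. We also
find the exact limit for quadratically softened bounds. These limits are
unchanged if the method, knowing the solution, may select among $e^{o(N)}$
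stored schedules and tune $o(N)$ bounded coefficients. Within this class and
uniformly in the horizon, the primal guarantee of Giselsson's method can thus
be improved by a factor of four and no more.
\end{abstract}

\section{Introduction}

Fast dual gradient methods were proposed for embedded model predictive
control (MPC) in \cite{Richter,Patrinos}. Giselsson \cite{Gis} showed that
their scalar step size can be replaced by a matrix that is computed offline.
Suppose that the cost Hessian $H$ is diagonal, that the inequalities form a
box, and that the dynamics $Ay=b$ are dualized. He then selects the metric
$\bL=AH^{-1}A^T$ and obtains
\begin{equation}
d(\lambda^\star)-d(\lambda^k)\le\frac{2R_0^2}{(k+1)^2},
\label{eq:gis}
\end{equation}
where $d$ is the dual function and $R_0$ is the $\bL$-distance from
$\lambda^0$ to the set of dual solutions. He also shows that, under mild
conditions, no smaller matrix gives a quadratic upper bound on $-d$. Offline
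metric selection was developed further in
\cite{GisBoyd15,GisBoyd17,McInerney}.

The tightness result in \cite{Gis} leaves open how much offline computation
can achieve, because an algorithm need not minimize an upper bound. It could
use a different dense matrix in every iteration, and matrix-valued momentum.
Such matrices could be learned, in the spirit of \cite{Gregor}, or be
assembled online from cached pieces, as in \cite{Mahajan}. Since $A$ and $H$
are known beforehand, one might hope for a better order than in
\eqref{eq:gis}, at least for a fixed time-invariant plant.

The available lower bounds do not exclude this. The bounds for gradient and
matrix-vector oracles \cite{Nemirovsky,Nesterov,Drori,Ouyang,Shamir} and for
proximal oracles \cite{Woodworth,Chari,Chen} either hide the problem matrix
from the algorithm, or confine the iterates to a linear span that a dense
preconditioner leaves at once. For instance, Nesterov's tridiagonal quadratic
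is solved in one step by a method that has stored its inverse Hessian. Matrix
coefficients are allowed in \cite{Arjevani}, but the bounds there require the
matrix that acts on the linear term to be scalar or diagonal. The tightness
examples in \cite{GisBoyd17} and the verification method in \cite{Ranjan}
concern one algorithm at a time.

In this paper, we prove a lower bound that survives unlimited offline linear
algebra. To our knowledge, it is the first such bound for a fixed MPC problem,
and its constant is exact for every $k$. We consider methods that take $k$
coordinatewise proximal steps and apply arbitrary precomputed matrices to all
earlier residuals in between. For one plant with two states, one input, and
hard bounds, and for every horizon $N\ge 2k+4$, each such method has a
reference on which its output $\hat y$ satisfies
\begin{equation*}
\|\hat y-y^\star\|_H\ \ge\ \sqrt{1-\frac{2k}{N-3}}\;\frac{R_0}{2k}\ >\ 0
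\end{equation*}
(Theorem~\ref{thm:offline}). Our second result concerns online tuning. Let the
method store $K$ schedules of matrices, each depending affinely on $T$ bounded
real parameters, and let it choose among them with knowledge of the solution.
If $k$ is fixed and $T+\log K=o(N)$, the worst-case error is still at least
$(1-o(1))R_0/(2k)$ (Theorem~\ref{thm:online}). This covers line searches,
restarts, and quasi-Newton updates with bounded coefficients. The condition
$o(N)$ cannot be relaxed to $O(N)$. Both theorems also hold for quadratically
softened bounds, with $1/(2k)$ replaced by an explicit constant.

A Peaceman--Rachford iteration with varying penalty attains these constants.
It belongs to a familiar family of accelerated splitting methods
\cite{ChambollePock,DavisYin}. The leading constant $1/(2k)$ appears in the
black-box setting in \cite{Chari}, and the limiting linear rate for soft
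bounds is that of \cite{GisBoyd17}. We include a short proof in order to
certify sharpness, and claim novelty only for the lower bounds.

The idea behind the lower bounds is that the active set can hide what the
problem matrices cannot. For our plant, the local dual Hessian acts as a
tridiagonal matrix whose off-diagonal signs are set by the active set. To move
information over $k$ stages, a method must compute a product of $k$ signs, but
locally its output has degree $k-1$ in the signs. This is an instance of the
polynomial method \cite{Minsky,Beals}. The exact constant comes from the nodes
and weights of Riesz's interpolation formula \cite{Riesz}; related Chebyshev
weights are used in \cite{Nemirovsky,Shamir}. For online tuning, we prove a
direct product lemma for polynomials with free real parameters. It builds on
Smolensky's dimension count \cite{Smolensky}; see \cite{Aspnes,Sherstov} for
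related results without such parameters.

The bounds count proximal steps, not arithmetic operations. They do not apply
to methods that refactorize for the current active set or adapt one weight per
constraint. Nor do they apply to unrolled networks whose intermediate iterates
move when they are started at a solution.

\section{Preliminaries and Notation}

\subsection{Notation}

For positive definite $H$, we write $\langle x,y\rangle_H=x^THy$, and
$\|\cdot\|_H$ and $\operatorname{dist}_H$ for the associated norm and
distance. The Frobenius norm is $\|\cdot\|_F$, and $I_{\mathcal Y}$ is zero on
the set $\mathcal Y$ and infinite elsewhere. As in \cite{Gis},
\begin{equation*}
\prox_h^D(x)=\arg\min_y\left\{h(y)+\tfrac12\|y-x\|_D^2\right\}.
\end{equation*}
The Chebyshev polynomials of the first and second kind are $\mathsf T_j$ and
$\mathsf U_j$, with $\mathsf U_{-1}=0$. All probability spaces are finite and
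carry the uniform distribution.

\subsection{Preliminaries}

A parameter $\delta\in[0,1)$ will describe how soft the constraints are. For
$k\ge1$, define
\begin{equation}
\cE_k=\frac{1-\delta}{2\,\mathsf U_{k-1}(x_\delta)},\qquad
x_\delta=\frac{1+\delta}{1-\delta}.
\label{eq:Ek}
\end{equation}
Explicitly,
\begin{equation}
\cE_k=\frac1{2k}\quad\text{if }\delta=0,\qquad
\cE_k=\frac{\sqrt\delta}{\sinh\big(2k\operatorname{artanh}\sqrt\delta\big)}
\quad\text{if }\delta>0.
\label{eq:EkExplicit}
\end{equation}
This number enters the lower bounds through the following identities.

\begin{lem}
\label{lem:trig}
Let $\omega$ be uniform on
$\mathcal W_k=\{(2j-1)\pi/(2k): j=1,\dots,k\}$, and let
$\Lambda=\frac{1+\delta}{2}-\frac{1-\delta}{2}\cos\omega$. Then $\Lambda>0$,
$\sin^2(k\omega)=1$, and
\begin{align}
\E[\sin(k\omega)\sin(l\omega)]&=0\qquad\text{for all integers }|l|<k,
\label{eq:trig1}\\
\tfrac{1-\delta}{2}\,\E[\Lambda^{-1}\sin\omega\,\sin(k\omega)]
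&=\cE_k\,\E[\Lambda^{-1}].
\label{eq:trig2}
\end{align}
\end{lem}

\begin{proof}
The first two claims are immediate. For integers $0<l<2k$, we have
$\E\cos(l\omega)=\sin(l\pi)/\big(2k\sin\frac{l\pi}{2k}\big)=0$. The
product-to-sum formula then gives \eqref{eq:trig1}. Next,
\begin{equation*}
\tfrac{1-\delta}{2}\sin\omega-\cE_k\sin(k\omega)
=\sin\omega\left(\tfrac{1-\delta}{2}-\cE_k\mathsf U_{k-1}(\cos\omega)\right).
\end{equation*}
The last factor is a polynomial in $\cos\omega$ of degree at most $k-1$ that
vanishes at $x_\delta$. It is therefore divisible by
$\Lambda=\frac{1-\delta}{2}(x_\delta-\cos\omega)$. Hence the left-hand side is
$\Lambda$ times a linear combination of the functions $\sin(l\omega)$ with
$0\le l<k$. Multiply by $\Lambda^{-1}\sin(k\omega)$, take expectations, and use
\eqref{eq:trig1} to obtain \eqref{eq:trig2}.
\end{proof}

We use two further standard facts. The first is Hoeffding's inequality: a sum
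of $n$ independent variables with values in $[0,\ell]$ exceeds its mean by $s$
or more with probability at most $\exp(-2s^2/(n\ell^2))$, and the same holds
for deviations below the mean. The second is a case of the Eckart--Young
theorem: if $X$ has $\nu$ orthonormal rows, then
\begin{equation}
\|X-Y\|_F^2\ge \nu-\operatorname{rank}Y\qquad\text{for every }Y.
\label{eq:EY}
\end{equation}

\section{Problem formulation}

We study the tracking problem
\begin{equation}
\begin{array}{ll}
\text{minimize}& F(y):=\tfrac12\|y-r\|_H^2+h(y)\\
\text{subject to}& Ay=b.
\end{array}
\label{eq:prob}
\end{equation}
The matrices $H$ and $A$ and the function $h$ are known offline. The vector
$b$ and the reference $r$ arrive online, as in the code generated in
\cite[Section 8]{Gis}. The reference need not be feasible.

\begin{assum}
\label{ass}~
\begin{enumerate}[(a)]
\item $H$ is diagonal and positive definite, and $A$ has full row rank.
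\item For a box $\mathcal Y$, either $h=I_{\mathcal Y}$ and $\delta=0$ (hard
bounds), or
$h=\frac{1-\delta}{2\delta}\operatorname{dist}_H(\cdot,\mathcal Y)^2$ with
$0<\delta<1$ (soft bounds).
\item Problem \eqref{eq:prob} is feasible.
\end{enumerate}
\end{assum}

This assumption is in force throughout. The dual function is
$d(\lambda)=\min_y\{F(y)+\lambda^T(Ay-b)\}$. The minimum is attained at
\begin{equation*}
y(\lambda)=S(r-H^{-1}A^T\lambda),\qquad
S(x):=\prox_h^H(x)=\delta x+(1-\delta)\operatorname{sat}(x),
\end{equation*}
where $\operatorname{sat}$ clips each coordinate to the box, and
$\nabla d(\lambda)=Ay(\lambda)-b$. The primal solution $y^\star$ is unique.
Dual solutions exist because the constraints are polyhedral. Given a starting
point $\lambda^0$, we set
\begin{equation*}
\bL=AH^{-1}A^T,\qquad
R_0=\min\{\|\lambda^0-\lambda^\star\|_{\bL}:\lambda^\star\text{ maximizes }d\}.
\end{equation*}
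Let $V$ be the null space of $A$. Its $H$-orthogonal complement $V^\perp$ is
the range of $H^{-1}A^T$, and $\|H^{-1}A^T\lambda\|_H=\|\lambda\|_{\bL}$.
Strong convexity of the Lagrangian in $y$ gives, as in \cite{BeckTeboulle},
\begin{equation}
\tfrac12\|y(\lambda)-y^\star\|_H^2\le d(\lambda^\star)-d(\lambda).
\label{eq:gap}
\end{equation}

All our lower bounds are proved for the following problem.

\begin{exmp}
\label{ex:plant}
The state is $x_t=(p_t,q_t)$, the input is $u_t$, and the equality constraints
are $x_0=\bar x$ and
\begin{equation*}
p_{t+1}=p_t+q_t+u_t,\qquad q_{t+1}=u_t,\qquad t=0,\dots,N-1.
\end{equation*}
This controllable system is the zero-order-hold discretization of
$\dot p(t)=2u(t-\frac12)$ with unit sampling time. The decision vector is
$y=(x_0,\dots,x_N,u_0,\dots,u_{N-1})$. The matrix $H$ has weight $2$ on each
$p_t$ and weight $1$ on each $q_t$ and $u_t$. The box $\mathcal Y$ restricts
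every coordinate to $[-1,1]$.
\end{exmp}

\section{Residual-driven methods}

In this section, we define the class of methods and give the upper bound
against which the lower bounds will be compared. Every method starts by
computing
\begin{equation*}
y^1=y(\lambda^0),\qquad \mu^0=H(r-y^1)-A^T\lambda^0\in\partial h(y^1).
\end{equation*}
The inclusion implies that, for every positive definite $D$,
\begin{equation}
\prox_h^D(y^1+D^{-1}\mu^0)=y^1.
\label{eq:base}
\end{equation}
Later steps displace the argument in \eqref{eq:base} by a linear function of
the residuals.

\begin{defn}
\label{def:method}
A \emph{$k$-step schedule} consists of positive definite diagonal matrices
$D_1,\dots,D_{k-1}$ and arbitrary real matrices $M_1,\dots,M_k$ of compatible
sizes. With the residuals
$\Delta^j=(Ay^1-b,\ y^2-y^1,\dots,\ y^j-y^1)$, it computes
\begin{align*}
y^{j+1}&=\prox_h^{D_j}\big(y^1+D_j^{-1}\mu^0+M_j\Delta^j\big),
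\qquad j=1,\dots,k-1,\\
\hat y&=y^1+M_k\Delta^k,
\end{align*}
and returns $\hat y$. A \emph{$(k,K,T)$-method} stores $K$ such schedules. In
each of them the $D_j$ are fixed, and the $M_j$ are affine functions of a
parameter $\theta$ in a bounded set $\Theta\subset\R^T$. The schedule and
$\theta$ are selected online by an arbitrary rule. Everything that is stored,
including $\Theta$, may depend on $k$, $A$, $H$, and $h$ in any way.
\end{defn}

A single schedule is a $(k,1,0)$-method. If $R_0=0$, then all residuals vanish
and $\hat y=y^\star$. A nonzero error therefore implies $R_0>0$.

\begin{rem}
\label{rem:dual}
We have $y^1+H^{-1}\mu^0=r-H^{-1}A^T\lambda^0$, and $Ay^j-b$ is linear in
$\Delta^j$. The choice $D_j=H$ thus gives $y^{j+1}=y(\lambda^j)$ for any
iteration
\begin{equation}
\lambda^j=\lambda^0+\sum_{i<j}C_{ji}\nabla d(\lambda^i)
\label{eq:matrixsteps}
\end{equation}
with arbitrary matrices $C_{ji}$. The first algorithm in
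\cite[Section 7]{Gis} evaluates its gradients at such points, whatever the
metric and the momentum. Now let each $C_{ji}$ be a linear combination of $s$
stored matrices, with coefficients chosen online. This needs $T\le k^2s$
parameters. The case $s=1$ already contains preconditioned conjugate
gradients, adaptive restarts, Anderson acceleration, and BFGS, with line
searches free of charge. The coefficients must be capped, but the cap may be
arbitrarily large.
\end{rem}

\begin{rem}
Methods that dualize the box are covered when they start from $(y^1,\mu^0)$.
On $\{y:Ay=b\}$, the functions $\frac12\|y-r\|_H^2+(\mu^0)^Ty$ and
$\frac12\|y-y^1\|_H^2$ differ by a constant. Let $\tilde y$ minimize
$\frac12\|y-r\|_H^2+\mu^Ty$ on this set, with or without a penalty
$\frac12\|y-y^j\|_D^2$. Then $\tilde y-y^1$ is linear in
$(\Delta^j,\mu-\mu^0)$. By induction, the updates
$y^{j+1}=\prox_h^D(\tilde y+D^{-1}\mu)$ and $\mu^+=\mu+D(\tilde y-y^{j+1})$ fit
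Definition~\ref{def:method}, also with momentum on $\mu$. This includes the
alternating direction method of multipliers with diagonal penalties. It also
includes the second algorithm in \cite[Section 7]{Gis} for box constraints,
with $D$ the inverse of its diagonal metric. The initialization counts as one
step.
\end{rem}

The next algorithm uses one coordinatewise prox and one solve with $\bL$ per
iteration, as does the first algorithm in \cite[Section 7]{Gis}.

\medskip\hrule
\begin{alg}
\label{alg:PR}
\textbf{Peaceman--Rachford iteration with varying penalty}\\
Set $\rho_0=0$ and $\hat y^0=0$. For $j\ge0$:
\begin{align*}
y^{j+1}&=\arg\min_y\left\{F(y)+(\lambda^j)^TAy
 +\tfrac{\rho_j}{2}\|y-\hat y^j\|_H^2\right\},\\
\nu^{j}&=\bL^{-1}(Ay^{j+1}-b),\qquad
\rho_{j+1}=\frac{2+(1+\delta)\rho_j}{1+\delta+2\delta\rho_j},\\
\lambda^{j+1}&=\lambda^j+(\rho_j+\rho_{j+1})\nu^j,\\
\hat y^{j+1}&=\rho_{j+1}^{-1}\left[(\rho_j+\rho_{j+1})
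 (y^{j+1}-H^{-1}A^T\nu^j)-\rho_j\hat y^j\right].
\end{align*}
\end{alg}
\hrule\medskip

\begin{prop}
\label{prp:upper}
For every problem that satisfies Assumption~\ref{ass} and every $k\ge1$, the
point $\hat y^k$ is the output of a $k$-step schedule, and
$\|\hat y^k-y^\star\|_H\le\cE_kR_0$.
\end{prop}

\begin{proof}
With $D_j=(1+\rho_j)H$, the first update reads
\begin{equation*}
y^{j+1}=\prox_h^{D_j}\left(y^1+D_j^{-1}\mu^0+
\frac{\rho_j(\hat y^j-y^1)-H^{-1}A^T(\lambda^j-\lambda^0)}{1+\rho_j}\right).
\end{equation*}
By induction on $j\ge1$, both $\hat y^j-y^1$ and $\lambda^j-\lambda^0$ are
linear in $\Delta^j$, and $A\hat y^j=b$. This proves the first claim.

Let $\lambda^\star$ attain $R_0$, and put
$e^j=\rho_j(\hat y^j-y^\star)-H^{-1}A^T(\lambda^j-\lambda^\star)$. The two terms
lie in $V$ and $V^\perp$, and $\|e^0\|_H=R_0$. Fix $j$ and write
$\tilde y=y^{j+1}-y^\star$ and $\tilde g=e^j-\rho_j\tilde y$. By the optimality
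conditions, $H(\tilde g-\tilde y)$ is a difference of subgradients of $h$ at
$y^{j+1}$ and $y^\star$. Monotonicity of $\partial h$ if $\delta=0$, and
cocoercivity of $\nabla h$ if $\delta>0$, give
$\langle\tilde g-\tilde y,\ \tilde y-\delta\tilde g\rangle_H\ge0$. With
$\Gamma_j=1+\delta+2\delta\rho_j$, this is
\begin{equation*}
(1+\rho_j)(1+\delta\rho_j)\|\tilde y\|_H^2
-\Gamma_j\langle e^j,\tilde y\rangle_H+\delta\|e^j\|_H^2\le0 .
\end{equation*}
Since $\rho_j+\rho_{j+1}=2(1+\rho_j)(1+\delta\rho_j)/\Gamma_j$, completing the
square yields
\begin{equation*}
\|(\rho_j+\rho_{j+1})\tilde y-e^j\|_H\le\frac{1-\delta}{\Gamma_j}\|e^j\|_H .
\end{equation*}
The $V^\perp$-component of $\tilde y$ is $H^{-1}A^T\nu^j$. The vector on the
left therefore has the components $\rho_{j+1}(\hat y^{j+1}-y^\star)$ in $V$ and
$H^{-1}A^T(\lambda^{j+1}-\lambda^\star)$ in $V^\perp$, so its norm is
$\|e^{j+1}\|_H$.

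Evaluate all Chebyshev polynomials at $x_\delta$. The identities
$\mathsf T_{j+1}=x_\delta\mathsf T_j+(x_\delta^2-1)\mathsf U_{j-1}$ and
$\mathsf U_j=\mathsf T_j+x_\delta\mathsf U_{j-1}$ show by induction that
\begin{equation*}
\rho_j=\frac{2\mathsf U_{j-1}}{(1-\delta)\mathsf T_j},\qquad
\frac{1-\delta}{\Gamma_j}=\frac{\mathsf T_j}{\mathsf T_{j+1}}.
\end{equation*}
Hence
$\|\hat y^k-y^\star\|_H\le\|e^k\|_H/\rho_k\le R_0/(\rho_k\mathsf T_k)=\cE_kR_0$.
\end{proof}

\section{Active set properties}
\label{sec:active}

From now on we consider Example~\ref{ex:plant}. The hard instances all use
\begin{equation}
\bar x=\tfrac{1+\delta}{2}(1,1),\qquad \lambda^0=0 .
\label{eq:start}
\end{equation}
We first exhibit $2^N$ active sets and describe how a method depends on them.
We then construct the random references that are used in both lower bounds.

\subsection{Active sets as signs}

For $1\le t\le N$, we call the triple $(p_t,q_t,u_{t-1})$ \emph{stage} $t$. Let
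$\be_t^\pm$ be the vector that equals $\frac12(1,\pm1,\pm1)$ in stage $t$ and is
zero elsewhere. These $2N$ vectors are $H$-orthonormal. Write $s_t=p_t+q_t$.
The dynamics say that $u_{t-1}=q_t$ and $p_t-q_t=s_{t-1}$. Thus the
trajectories of the plant are exactly the vectors whose stages are
\begin{equation}
s_t\be_t^++s_{t-1}\be_t^-,\qquad t=1,\dots,N,
\label{eq:traj}
\end{equation}
with $s_0=p_0+q_0$ and arbitrary $s_1,\dots,s_N$. In particular,
\begin{equation*}
\bv_t=\frac{\be_t^++\be_{t+1}^-}{\sqrt2}\in V,\qquad
\bn_t=\frac{\be_t^+-\be_{t+1}^-}{\sqrt2}\in V^\perp,\qquad t=1,\dots,N-1,
\end{equation*}
and these vectors are also $H$-orthonormal.

For $\sigma\in\{\pm1\}^N$, let $\bar s_0=1$ and
$\bar s_t=-\sigma_t\bar s_{t-1}$. Define the reference $r_\sigma$ to have
initial state $\bar x$ and stages
$2(\bar s_t\be_t^++\bar s_{t-1}\be_t^-)$. Stage $t$ of $r_\sigma$ is
$\pm(0,2,2)$ if $\sigma_t=1$, and $\pm(2,0,0)$ if $\sigma_t=-1$. The map $S$
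fixes $\bar x$ and multiplies these stages by $\frac{1+\delta}{2}$. By
\eqref{eq:start} and \eqref{eq:traj}, the vector $y_\sigma=S(r_\sigma)$
therefore satisfies $Ay_\sigma=b$.

Let $P_\sigma$ be the diagonal projector onto the coordinates in which
$r_\sigma$ lies in $(-1,1)$. Its entries are affine functions of $\sigma$, and
$P_\sigma\be_t^\pm=\frac12(\be_t^\pm+\sigma_t\be_t^\mp)$. Consequently, for
$2\le t\le N-2$,
\begin{equation}
P_\sigma\bn_t=\tfrac12\bn_t+\tfrac{\sigma_t}{4}(\bv_{t-1}-\bn_{t-1})
-\tfrac{\sigma_{t+1}}{4}(\bv_{t+1}+\bn_{t+1}).
\label{eq:chain}
\end{equation}
Near $r_\sigma$, the map $S$ is affine with derivative
$J_\sigma=\delta I+(1-\delta)P_\sigma$.

\begin{lem}
\label{lem:poly}
Fix a $(k,K,T)$-method and a finite set of pairs
$(\sigma,z)\in\{\pm1\}^N\times V^\perp$. For all sufficiently small $\eta>0$,
the following hold for each of the references $r=r_\sigma+\eta z$.
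\begin{enumerate}[(a)]
\item The problem is feasible, $y^\star=y_\sigma$, and $R_0\le\eta\|z\|_H$.
\item For every stored schedule and every $\theta\in\Theta$,
\begin{equation}
\hat y-y^\star=\eta\big(J_\sigma z+W(\sigma,\theta)AJ_\sigma z\big).
\label{eq:poly}
\end{equation}
Here $W$ is a matrix polynomial that depends only on the schedule. It has
degree at most $k-1$ in $\sigma$ and at most $k$ in $\theta$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $\lambda$ with $H^{-1}A^T\lambda=\eta z$. Then $y(\lambda)=y_\sigma$, so
$\nabla d(\lambda)=0$. Since $\|\lambda\|_{\bL}=\eta\|z\|_H$, this proves (a).

For diagonal $D$, the map $\prox_h^D$ acts coordinatewise. In coordinate $i$ it
has slope $1$ on $(-1,1)$, and slope
$\delta D_{ii}/(\delta D_{ii}+(1-\delta)H_{ii})$ outside $[-1,1]$. For
$\eta=0$, we have
\begin{equation*}
y^1+D^{-1}\mu^0=y_\sigma+D^{-1}H(r_\sigma-y_\sigma).
\end{equation*}
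The coordinates of this point that are selected by $P_\sigma$ lie in $(-1,1)$.
The others have modulus $1+\delta+(1-\delta)H_{ii}/D_{ii}>1$. Hence
$\prox_h^D$ is affine in a neighborhood of the point, with a derivative
$J_\sigma^D$ whose entries are affine in $\sigma$. Define
\begin{equation*}
W_1=I,\qquad
W_{j+1}=\begin{bmatrix}W_j\\ J_\sigma^{D_j}M_j(\theta)W_j\end{bmatrix},\qquad
W=M_k(\theta)W_k .
\end{equation*}
Then $W$ has the stated degrees. All these matrices are bounded uniformly over
$\sigma$, the $K$ schedules, and $\Theta$.

We claim that $\Delta^j=\eta W_jAJ_\sigma z$ for small $\eta$. For $j=1$, this
follows from $y^1=S(r)=y_\sigma+\eta J_\sigma z$. Suppose that it holds for
some $j<k$. Then the point $y^1+D_j^{-1}\mu^0$ and its displacement by
$M_j\Delta^j$ are within $O(\eta)$ of their common value at $\eta=0$, uniformly
over all choices. Both lie in the neighborhood above when $\eta$ is small. By
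\eqref{eq:base}, we get $y^{j+1}-y^1=J_\sigma^{D_j}M_j\Delta^j$, which is the
claim for $j+1$. The case $j=k$ gives \eqref{eq:poly}.
\end{proof}

\subsection{A random perturbation}

Fix an integer $m$ with $2k+4\le m\le N$. We construct a random vector $z$ that
is supported on the first $m$ stages. Let
\begin{equation*}
\xi=(\sigma_1,\dots,\sigma_m,\omega,\varphi)\quad\text{be uniform on}\quad
\Omega=\{\pm1\}^m\times\mathcal W_k\times
\{0,\tfrac\pi2,\pi,\tfrac{3\pi}2\}.
\end{equation*}
With $\Lambda$ as in Lemma~\ref{lem:trig}, put $\beta=\frac12\E[\Lambda^{-1}]$
and $\gamma_t=\sigma_1\cdots\sigma_t$. Let
$a_t=(\beta\Lambda)^{-1/2}\sin(\omega t+\varphi)$ for $2\le t\le m-2$, let
$a_t=0$ for all other $t$, and set
\begin{equation*}
z=\sum_{t=2}^{m-2}\gamma_ta_t\bn_t\in V^\perp .
\end{equation*}
We always have $z\ne0$, because $0<\omega<\pi$. Since
$\gamma_t\sigma_t=\gamma_{t-1}$ and $\gamma_t\sigma_{t+1}=\gamma_{t+1}$,
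equation \eqref{eq:chain} gives
\begin{equation}
J_\sigma z=\sum_{t=1}^{m-1}(g_t\bn_t+w_t\bv_t),\qquad
AJ_\sigma z=\sum_{t=1}^{m-1}g_tA\bn_t,
\label{eq:Jz}
\end{equation}
where
\begin{equation*}
g_t=\gamma_t\left(\tfrac{1+\delta}{2}a_t
-\tfrac{1-\delta}{4}(a_{t-1}+a_{t+1})\right),\qquad
w_t=\gamma_t\tfrac{1-\delta}{4}(a_{t+1}-a_{t-1}).
\end{equation*}
The method observes the $g_t$ through the first residual, and must use them to
cancel the $w_t$. To show that it cannot, we define the test functions
\begin{equation*}
f_t=\gamma_t(\beta\Lambda)^{-1/2}\sin(k\omega)\cos(\omega t+\varphi),\qquad
t\in\mathcal I:=\{k+2,\dots,m-k-2\}.
\end{equation*}
Note that $|\mathcal I|=m-2k-3\ge1$.

\begin{lem}
\label{lem:orth}
We have $\E\|z\|_H^2=m-3$. Further, for every $t\in\mathcal I$:
\begin{enumerate}[(a)]
\item $\E f_t^2=1$, $\E w_t^2\le\frac14$, and $\E[f_tw_t]=\cE_k$.
\item $\E[f_t\chi]=0$ for every function $\chi$ of the signs alone.
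\item $\E[f_tg_l\chi]=0$ for $1\le l\le m-1$ and every polynomial $\chi$ in the
signs of degree at most $k-1$.
\end{enumerate}
\end{lem}

\begin{proof}
For $3\le l\le m-3$, the addition formulas give
\begin{equation}
g_l=\gamma_l(\Lambda/\beta)^{1/2}\sin(\omega l+\varphi),\qquad
w_l=\gamma_l\tfrac{1-\delta}{2}(\beta\Lambda)^{-1/2}
\sin\omega\,\cos(\omega l+\varphi).
\label{eq:gw}
\end{equation}
The average over $\varphi$ of $\cos(\omega t+\varphi)$ is zero, which proves
(b). The averages of $\sin^2(\omega t+\varphi)$ and
$\cos^2(\omega t+\varphi)$ are $\frac12$. This gives $\E a_t^2=1$ for
$2\le t\le m-2$, and hence the formula for $\E\|z\|_H^2$. Together with
\eqref{eq:gw} and \eqref{eq:trig2}, it also gives (a).

For (c), we may assume that $\chi$ is a product of at most $k-1$ distinct
signs. The function $f_tg_l$ is $\gamma_t\gamma_l$ times a function of
$(\omega,\varphi)$, and $\gamma_t\gamma_l$ is a product of exactly $|t-l|$
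distinct signs. If $|t-l|\ge k$, then $\E[\gamma_t\gamma_l\chi]=0$. If
$|t-l|<k$, then $3\le l\le m-3$, and \eqref{eq:gw} shows that the function of
$(\omega,\varphi)$ has mean
\begin{equation*}
\tfrac1\beta\E[\sin(k\omega)\cos(\omega t+\varphi)\sin(\omega l+\varphi)]
=\tfrac1{2\beta}\E[\sin(k\omega)\sin((l-t)\omega)].
\end{equation*}
This vanishes by \eqref{eq:trig1}.
\end{proof}

\section{Choosing the matrices}

We now bound what any choice of the matrices in Definition~\ref{def:method}
can achieve. In Case 1 the choice is made entirely offline. In Case 2 it is
completed online.

\subsection{Case 1: offline choice}

\begin{thm}
\label{thm:offline}
Let $\delta\in[0,1)$, $k\ge1$, and $N\ge2k+4$. Consider
Example~\ref{ex:plant} with the initialization \eqref{eq:start}. For every
$k$-step schedule there is a reference $r$ such that $R_0>0$ and
\begin{equation*}
\|\hat y-y^\star\|_H\ \ge\ \sqrt{1-\frac{2k}{N-3}}\ \cE_kR_0 .
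\end{equation*}
\end{thm}

\begin{proof}
Take $m=N$ and $r=r_\sigma+\eta z$, with $\eta$ so small that
Lemma~\ref{lem:poly} applies to all $\xi\in\Omega$. By \eqref{eq:poly} and
\eqref{eq:Jz},
\begin{equation}
\epsilon_t:=\eta^{-1}\langle\bv_t,\hat y-y^\star\rangle_H
=w_t+\sum_{l}\langle\bv_t,W(\sigma)A\bn_l\rangle_H\,g_l .
\label{eq:err}
\end{equation}
The coefficient of each $g_l$ has degree at most $k-1$ in $\sigma$. For
$t\in\mathcal I$, Lemma~\ref{lem:orth} thus gives $\E[f_t\epsilon_t]=\cE_k$,
and the Cauchy--Schwarz inequality gives $\E\epsilon_t^2\ge\cE_k^2$. Since the
$\bv_t$ are orthonormal,
\begin{equation*}
\E\|\hat y-y^\star\|_H^2\ \ge\ \eta^2(N-2k-3)\cE_k^2
=\left(1-\frac{2k}{N-3}\right)\cE_k^2\,\E\big[\eta^2\|z\|_H^2\big].
\end{equation*}
For some $\xi\in\Omega$, the inequality between the outer terms holds without
the expectations. The error for this $\xi$ is positive because $z\ne0$, and so
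$R_0>0$. Finally, $\eta\|z\|_H\ge R_0$ by Lemma~\ref{lem:poly}(a).
\end{proof}

\subsection{Case 2: online choice}

The preceding proof fails when $\theta$ depends on the instance, since
$W(\sigma,\theta(\xi))$ need not have low degree. We will instead place
independent perturbations in $n$ disjoint windows of the horizon, and show
that a small number of parameters cannot serve them all.

This requires a notion of degree. Let $\Omega$ be any finite set, and let
$\cF_0\subseteq\cF_1\subseteq\cdots$ be spaces of real functions on $\Omega$
such that, for some $\ell\ge1$,
\begin{equation}
1\in\cF_0,\qquad \cF_i\cF_j\subseteq\cF_{i+j},\qquad \cF_\ell=\R^\Omega .
\label{eq:filt}
\end{equation}
A function on $\Omega^n$ has \emph{degree at most $s$} if it is a linear
combination of products $\prod_{i=1}^n\psi_i(\xi_i)$ with $\psi_i\in\cF_{j_i}$
and $\sum_ij_i\le s$. The degree of a product is at most the sum of the
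degrees. On $\R^n$ and $\mathbb C^n$, we write $\langle\cdot,\cdot\rangle_n$
for the standard inner product divided by $n$, and $\|\cdot\|_n$ for its norm.

\begin{lem}
\label{lem:product}
Assume \eqref{eq:filt}, and let $f:\Omega\to\R$ be orthogonal to
$\cF_{\ell-1}$ with $\E f^2=1$. Let $k\ge1$ and $\tau\in(0,1)$. There are
$c_1>0$ and $n_0$, depending only on $|\Omega|$, $\ell$, $k$, and $\tau$, for
which the following holds. Let $n\ge n_0$ and $T\le c_1n$. Let
$G_1,\dots,G_n$ be polynomials of degree at most $k$ in $\theta\in\R^T$ whose
coefficients are functions on $\Omega^n$ of degree at most $\ell-1$. Then, with
probability at least $1-e^{-c_1n}$ over $\xi\in\Omega^n$, the vectors
$\mathbf f=(f(\xi_i))_{i=1}^n$ and $G=(G_i)_{i=1}^n$ satisfy
\begin{equation}
|\langle\mathbf f,G(\xi,\theta)\rangle_n|\le\tau\|G(\xi,\theta)\|_n
\qquad\text{for all }\theta\in\R^T.
\label{eq:product}
\end{equation}
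\end{lem}

\begin{proof}
Let $\mathcal B$ be the set of $\xi$ for which \eqref{eq:product} fails. We
construct a matrix of rank at least $|\mathcal B|/2$, and then bound its rank
from above. Put $Q=|\Omega|$ and $\kappa=\tau^2/(4Q)$.

For $\xi\in\mathcal B$, select a violating $\theta(\xi)$, and let
$\hat{\mathbf f}=\theta_0(\xi)G(\xi,\theta(\xi))$ be the orthogonal projection
of $\mathbf f$ onto the line spanned by $G(\xi,\theta(\xi))$. Then
$\|\hat{\mathbf f}\|_n>\tau$. Each entry $\hat f_i$ is a fixed polynomial of
degree at most $k+1$ in $\bar\theta=(\theta_0,\theta)$, with coefficients of
degree at most $\ell-1$, evaluated at $\bar\theta(\xi)$.

Choose an orthonormal basis $\psi_1,\dots,\psi_Q$ of $\R^\Omega$ and integers
$\ell_1,\dots,\ell_Q\in[0,\ell]$ such that each $\cF_j$ is spanned by the
$\psi_b$ with $\ell_b\le j$. Since $f\perp\cF_{\ell-1}$, we can take
$\psi_Q=f$ and $\ell_Q=\ell$. For $\alpha\in\{1,\dots,Q\}^n$, put
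$\psi_\alpha(\xi)=\prod_i\psi_{\alpha_i}(\xi_i)$ and
$|\alpha|=\sum_i\ell_{\alpha_i}$. The functions of degree at most $s$ are
spanned by the $\psi_\alpha$ with $|\alpha|\le s$. A square matrix with
orthonormal columns also has orthonormal rows. Hence $\sum_b\psi_b^2=Q$
pointwise, and
\begin{equation*}
X=\big[Q^{-n/2}\psi_\alpha(\xi)\big]_{\xi\in\mathcal B,\ \alpha\in\{1,\dots,Q\}^n}
\end{equation*}
has orthonormal rows. For $\zeta\in\mathbb C$, let $X(\zeta)$ be obtained from
$X$ by replacing every factor $\psi_Q(\xi_i)=f(\xi_i)$ with
$f(\xi_i)-\hat f_i+\zeta\hat f_i$. Expand
$X(\zeta)=\sum_{j=0}^n\zeta^jX_j$, note that $X(1)=X$, and define
\begin{equation*}
Y=\sum_{j>\kappa n}X_j .
\end{equation*}

\emph{Lower bound on the rank.} Let $|\zeta|=\frac12$. Since
$\mathbf f-\hat{\mathbf f}$ is orthogonal to $\hat{\mathbf f}$,
\begin{equation*}
\|\mathbf f-\hat{\mathbf f}+\zeta\hat{\mathbf f}\|_n^2
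=\|\mathbf f\|_n^2-\tfrac34\|\hat{\mathbf f}\|_n^2
\le\|\mathbf f\|_n^2-\tfrac34\tau^2 .
\end{equation*}
By the inequality of arithmetic and geometric means, the squared norm of row
$\xi$ of $X(\zeta)$ is
\begin{equation*}
\prod_{i=1}^n\frac{Q-f(\xi_i)^2+|f(\xi_i)-\hat f_i+\zeta\hat f_i|^2}{Q}
\le(1-3\kappa)^n\le e^{-3\kappa n}.
\end{equation*}
Cauchy's coefficient estimate gives
$\|X_j\|_F\le2^je^{-3\kappa n/2}|\mathcal B|^{1/2}$. Summing over
$j\le\kappa n$, we find for large $n$ that
\begin{equation*}
\|X-Y\|_F^2\le4^{\kappa n+1}e^{-3\kappa n}|\mathcal B|
\le4e^{-\kappa n}|\mathcal B|\le\tfrac12|\mathcal B| .
\end{equation*}
By \eqref{eq:EY}, $\operatorname{rank}Y\ge|\mathcal B|/2$.

\emph{Upper bound on the rank.} Column $\alpha$ of $X_j$ is a sum of products.
In each of them, $j$ of the factors $f(\xi_i)$ have been replaced by
$\hat f_i$, whose coefficients have degree at most $\ell-1$. The other such
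factors have been replaced by $f(\xi_i)-\hat f_i$, whose coefficients have
degree at most $\ell$. The column is therefore a polynomial in
$\bar\theta(\xi)$ of degree at most $(k+1)n$, with coefficients of degree at
most $|\alpha|-j$. The number of monomials in $\bar\theta$ that can occur is at
most
\begin{equation*}
B=\binom{(k+1)n+T+1}{T+1}.
\end{equation*}
Let $\bar\ell$ be the mean of $\ell_1,\dots,\ell_Q$, and set
\begin{equation*}
\mathcal A_+=\{\alpha:|\alpha|>n\bar\ell+\kappa n/2\},\qquad
\mathcal A_-=\{\alpha:|\alpha|\le n\bar\ell-\kappa n/2\}.
\end{equation*}
Every column of $Y$ with index outside $\mathcal A_+$ lies in the span of the
products of one of the $B$ monomials with one $\psi_{\alpha'}$,
$\alpha'\in\mathcal A_-$, regarded as functions on $\mathcal B$. Hence
$\operatorname{rank}Y\le|\mathcal A_+|+B|\mathcal A_-|$. Hoeffding's inequality
gives $|\mathcal A_\pm|\le Q^n\exp(-\kappa^2n/(2\ell^2))$.

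The two bounds together yield
\begin{equation*}
|\mathcal B|/Q^n\le4B\exp\big(-\kappa^2n/(2\ell^2)\big).
\end{equation*}
If $T\le c_1n$ and $n\ge1/c_1$, then $T+1\le2c_1n$, and so
$\log B\le2c_1n\log\big(e+e(k+1)/(2c_1)\big)$. The coefficient of $n$ tends to
zero with $c_1$. For small $c_1$ and large $n$, we obtain
$|\mathcal B|/Q^n\le e^{-c_1n}$.
\end{proof}

With this lemma, the constant of Theorem~\ref{thm:offline} carries over to
online tuning.

\begin{thm}
\label{thm:online}
Let $\delta\in[0,1)$, $k\ge1$, and $\varepsilon\in(0,1)$. There are $c>0$ and
$N_0$, depending only on these three numbers, for which the following holds.
Consider Example~\ref{ex:plant} with $N\ge N_0$ and the initialization
\eqref{eq:start}. For every $(k,K,T)$-method with $T+\log K\le cN$, there is a
reference $r$ such that $R_0>0$ and
\begin{equation*}
\|\hat y-y^\star\|_H\ \ge\ (1-\varepsilon)\,\cE_kR_0
\end{equation*}
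simultaneously for all $K$ schedules and all $\theta\in\Theta$.
\end{thm}

\begin{proof}
Fix $m\ge2k+4$ and $0<\tau<\cE_k/2$ such that
\begin{equation}
\frac{\cE_k-2\tau}{1+2\tau}\sqrt{\frac{m-2k-3}{(1+\tau)(m-3)}}
\ge(1-\varepsilon)\cE_k .
\label{eq:choice}
\end{equation}
Divide the first $nm$ stages into $n=\lfloor N/m\rfloor$ consecutive windows of
length $m$. Draw $\xi_1,\dots,\xi_n$ independently from the set $\Omega$ of
Section~\ref{sec:active}. The signs in window $i$ are those of $\xi_i$, and any
remaining signs equal $1$. Put
\begin{equation*}
z=\sum_{i=1}^n\sum_{t=2}^{m-2}\gamma_t(\xi_i)a_t(\xi_i)\,\bn_{(i-1)m+t},
\qquad r=r_\sigma+\eta z,
\end{equation*}
where $\eta$ is so small that Lemma~\ref{lem:poly} applies to all
$\xi\in\Omega^n$. The computation leading to \eqref{eq:Jz} holds in each window
separately. Fix a stored schedule and $t\in\mathcal I$. As in \eqref{eq:err},
\begin{equation}
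\eta^{-1}\langle\bv_{(i-1)m+t},\ \hat y-y^\star\rangle_H
=w_t(\xi_i)+G_i(\xi,\theta),\qquad i=1,\dots,n.
\label{eq:errwin}
\end{equation}
Here $G_i$ is a polynomial of degree at most $k$ in $\theta$. Its coefficients
are linear combinations of products of one $g_l(\xi_{i'})$ with at most $k-1$
signs, and these factors may come from any windows.

To apply Lemma~\ref{lem:product}, we list weighted generators of $\R^\Omega$:
each sign with weight $1$, each $g_l$ with weight $k$, and every function on
$\Omega$ with weight $2k$. Let $\cF_j$ be the span of the products of
generators, including the empty product, with total weight at most $j$. Then
\eqref{eq:filt} holds with $\ell=2k$, and the coefficients of the $G_i$ have
degree at most $2k-1$. A product of weight at most $2k-1$ either consists of
signs alone, or of one $g_l$ and at most $k-1$ signs. By
Lemma~\ref{lem:orth}(b) and (c), we get $f_t\perp\cF_{2k-1}$.

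Let $c_1$ be given by Lemma~\ref{lem:product}, and set $c=c_1/(4m)$. Since
$n\ge N/(2m)$, we have $T+\log K\le c_1n/2$. By the union bound,
\eqref{eq:product} holds with $f=f_t$ for all schedules and all
$t\in\mathcal I$, except with probability
\begin{equation*}
Kme^{-c_1n}\le me^{-c_1n/2}.
\end{equation*}
Write $\mathbf f_t=(f_t(\xi_i))_i$ and $\mathbf w_t=(w_t(\xi_i))_i$. By
Lemma~\ref{lem:orth} and the law of large numbers, the inequalities
\begin{equation*}
\langle\mathbf f_t,\mathbf w_t\rangle_n\ge\cE_k-\tau,\quad
\|\mathbf f_t\|_n\le1+\tau,\quad
\|\mathbf w_t\|_n\le1,\quad
\|z\|_H^2\le(1+\tau)n(m-3)
\end{equation*}
hold for all $t\in\mathcal I$ with probability tending to one. They do not
involve the method. Thus, for $N$ above a threshold that is independent of the
method, some $\xi$ has all these properties. For this $\xi$, any schedule, any
$\theta$, and any $t\in\mathcal I$,
\begin{align*}
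\cE_k-\tau
&\le\langle\mathbf f_t,\mathbf w_t+G\rangle_n-\langle\mathbf f_t,G\rangle_n\\
&\le(1+\tau)\|\mathbf w_t+G\|_n+\tau\|G\|_n
\ \le\ (1+2\tau)\|\mathbf w_t+G\|_n+\tau .
\end{align*}
Summing the squares of \eqref{eq:errwin} over $i$ and $t\in\mathcal I$ now
gives
\begin{equation*}
\|\hat y-y^\star\|_H^2\ \ge\ \eta^2n(m-2k-3)
\left(\frac{\cE_k-2\tau}{1+2\tau}\right)^2>0 .
\end{equation*}
Hence $R_0>0$. The claim follows from \eqref{eq:choice} and
$R_0^2\le\eta^2\|z\|_H^2\le\eta^2(1+\tau)n(m-3)$.
\end{proof}

\begin{rem}
The proof shows that the bound holds for a fraction of the test references
that tends to one. However, the constant $c$ that it provides is exponentially
small in $k/\varepsilon$, and $N_0$ is correspondingly large. At moderate
horizons, the relevant statement is Theorem~\ref{thm:offline}, which gives
$\cE_kR_0/\sqrt2$ as soon as $N\ge4k+3$.
\end{rem}

\begin{rem}
\label{rem:threshold}
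The order $N$ in the condition on $T+\log K$ is best possible. Stewart
\cite{Stewart} proved that, for $A$ of full row rank, the matrices
$DA^T(ADA^T)^{-1}$ are bounded uniformly over positive definite diagonal $D$.
By continuity, there is a constant $C$ such that
$\|DA^T\lambda\|_2\le C\|ADA^T\lambda\|_\infty$ for all $\lambda$ and all
nonnegative diagonal $D$. Since $S$ is coordinatewise nondecreasing, we have
$y^1-y^\star=DA^T(\lambda^\star-\lambda^0)$ for such a $D$. It follows that
$\|y^1-y^\star\|_2\le C\|Ay^1-b\|_\infty$. Now store, for each row $l$ of $A$,
the one-step schedule $\hat y=y^1+(Ay^1-b)_l\,\theta$ with
$\|\theta\|_2\le C$. This method has $K=2N+2$ and $T=3N+2$, and on every
instance some selection returns $y^\star$.
\end{rem}

\section{Consequences for model predictive control}

For Example~\ref{ex:plant}, the \emph{worst-case ratio} of a method is the
supremum of $\|\hat y-y^\star\|_H/R_0$ over all $(r,\bar x,\lambda^0)$ for which
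the problem is feasible and $R_0>0$. Let $\cE^\star(k,N,K,T)$ be its infimum
over all $(k,K,T)$-methods.

\begin{cor}
\label{cor:minimax}
Fix $\delta\in[0,1)$ and $k\ge1$. For $N\ge2k+4$,
\begin{equation*}
\sqrt{1-\frac{2k}{N-3}}\ \cE_k\ \le\ \cE^\star(k,N,1,0)\ \le\ \cE_k .
\end{equation*}
If $T_N+\log K_N=o(N)$, then $\cE^\star(k,N,K_N,T_N)\to\cE_k$ as $N\to\infty$.
\end{cor}

\begin{proof}
Combine Proposition~\ref{prp:upper} with Theorems~\ref{thm:offline}
and~\ref{thm:online}.
\end{proof}

For hard bounds, this settles how far the guarantee of \cite{Gis} can be
improved within the class. Run that method for $k-1\ge1$ iterations and return
the primal minimizer at the last dual iterate. This takes $k$ proximal steps,
and \eqref{eq:gis} and \eqref{eq:gap} bound the error by $2R_0/k$. The best
guarantee that is valid for all horizons is $R_0/(2k)$. It is attained by
Algorithm~\ref{alg:PR}, which needs no factorization other than that of
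$AH^{-1}A^T$. The dual estimate \eqref{eq:gis} has a similar limit.

\begin{cor}
Consider Example~\ref{ex:plant} with hard bounds, $N\ge2k+6$, and the
initialization \eqref{eq:start}. For every choice of the matrices $C_{ji}$ in
\eqref{eq:matrixsteps}, there is a reference such that $R_0>0$ and
\begin{equation*}
d(\lambda^\star)-d(\lambda^k)\ \ge\
\left(1-\frac{2k+2}{N-3}\right)\frac{R_0^2}{8(k+1)^2}.
\end{equation*}
\end{cor}

\begin{proof}
By Remark~\ref{rem:dual}, $y(\lambda^k)$ is the output of a $(k+1)$-step
schedule. Apply Theorem~\ref{thm:offline} and \eqref{eq:gap}.
\end{proof}

Thus precomputed matrix steps can lower the constant in \eqref{eq:gis},
uniformly in the horizon, by a factor of at most $16$. We do not claim that
this factor is attained for the dual gap.

\begin{rem}
The aircraft example in \cite{Gis} owes part of its ill-conditioning to a large
penalty on constraint violations. In our setting, that penalty is measured by
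$1/\delta$. By Corollary~\ref{cor:minimax} and \eqref{eq:EkExplicit}, the least
number of steps with which precomputed schedules guarantee
$\|\hat y-y^\star\|_H\le\varepsilon R_0$ for Example~\ref{ex:plant} at all
horizons is exactly
\begin{equation*}
\left\lceil\frac{\operatorname{arsinh}(\sqrt\delta/\varepsilon)}
{2\operatorname{artanh}\sqrt\delta}\right\rceil .
\end{equation*}
For $\varepsilon\ll\sqrt\delta\ll1$, this is asymptotic to
$\frac12\delta^{-1/2}\log(2\sqrt\delta/\varepsilon)$. Offline preconditioning
therefore cannot remove the square-root dependence on the penalty uniformly in
the horizon.
\end{rem}

\section{Conclusions}

For one fixed plant, we have determined the best worst-case accuracy of
residual-driven methods as the horizon grows, for every number of steps and for
both hard and quadratically softened bounds. A method that uses only the metric
$AH^{-1}A^T$ of \cite{Gis} and scalar coefficients attains this accuracy.
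Arbitrary precomputed matrices do not improve the limit, and neither does a
sublinear amount of bounded online tuning. The result is a worst-case statement
about long horizons and references that may vary over the horizon. It leaves
open which other plants have the same limit, and what can be gained when only
the initial state varies.

\end{document}
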